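# Provable Global Guarantees for Black-Box Variational Inference without Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box variational inference provably finds the best Gaussian approximation of a smooth log-concave target in polynomial time. For general smooth targets, existing guarantees stop at a stationary point. This paper shows that smoothness alone gives much more. For any fixed radius and tolerance, one can find in polynomial time a Gaussian that no Gaussian within that radius beats by more than the tolerance. If the log-target is a bounded or Lipschitz perturbation of a strongly concave function, the *global* optimum can be found in time polynomial in the dimension and the inverse accuracy. For MAP estimation, both tasks need exponentially many queries. Our cost is exponential in a power of the condition number and the perturbation size, and we prove that exponential dependence on these is unavoidable. The main idea is that the step from one local optimum to a better one is nearly a low eigenvector of an averaged Hessian, which can be guessed from logarithmically many samples.

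## 1 Introduction

Gaussian variational inference (VI) fits $q_\theta=\mathcal N(m,\Sigma)$, with $\theta=(m,\Sigma)$, to a posterior $p(z|x)$ on $\mathbb R^d$. Write $f(z)=-\log p(z,x)$. Up to a constant, the negative evidence lower bound (ELBO) and $\mathrm{KL}(q_\theta\Vert p)$ both equal

$$F(\theta)=\underbrace{\mathbb E_{z\sim q_\theta}f(z)}_{\text{energy }l(\theta)}+\underbrace{\left(-\tfrac12\log\det\Sigma\right)}_{\text{neg-entropy }h(\theta)}.\tag{1}$$

A black-box algorithm must minimize $F$ using only evaluations of $f$ and $\nabla f$.

Domke (2020) showed that the energy inherits smoothness and strong convexity from $f$, as a step towards full convergence guarantees. The guarantees proved since are of two kinds:

- If $f$ is smooth and *convex*, stochastic gradient methods approach the global optimum in polynomial time.
- If $f$ is only *smooth*, gradient methods approach a stationary point.

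A stationary point can be a poor answer. Already for an unequal mixture of two well-separated Gaussians, $F$ has a local minimum at the wrong component. One might expect this to be the end of the matter, since minimizing a smooth non-convex $f$ (MAP estimation) takes exponentially many queries, even on a ball of constant radius.

This paper shows that VI is easier than that. Averaging over a Gaussian gives $F$ a structure that $f$ lacks, and an algorithm can use it to cross barriers between local optima.

### 1.1 Contributions

**Escaping local optima:** (Theorem 1) Suppose only that $f$ is smooth. For any fixed $R$ and $\varepsilon$, a polynomial-time algorithm finds a Gaussian that is $\varepsilon$-optimal among *all* Gaussians within distance $R$ of it.

**Solution guarantees:** (Corollary 6) Under a log-Sobolev inequality, the global optimum can be approximated to any fixed accuracy in polynomial time whenever some Gaussian is within a bounded KL-divergence of the target.

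**Global optimality:** (Theorem 7) If $f$ is a strongly convex function plus a bounded or Lipschitz one, an $\varepsilon$-global optimum can be found in time polynomial in $d$ and $1/\varepsilon$. The decomposition need not be known. This class contains multimodal targets.

**Unimprovability:** (Theorem 11, Proposition 12) With condition number $\kappa$ and a perturbation of size $B$, every algorithm needs $e^{\Omega(\kappa B)}$ queries. On this class, VI is therefore exponentially harder than sampling as $\kappa$ grows. It is exponentially easier than MAP estimation as $d$ grows.

These are complexity results. The polynomials have large degree, and we make no claim that the algorithms are practical.

## 2 Preliminaries

**Scaling.** Throughout, $f$ is $M$-smooth ($\nabla f$ is $M$-Lipschitz) and $e^{-f}$ is integrable. We replace $z$ by $\sqrt M z$, so that $M=1$. Parameters carry the norm $\|\theta\|^2=\|m\|^2+\|\Sigma\|_F^2$. In the original units, the squared distance between two Gaussians is $M\|m-m'\|^2+M^2\|\Sigma-\Sigma'\|_F^2$.

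**Notation.** We write $p$ for the posterior and $P=\Sigma^{-1}$. Directions in parameter space are $b=(v,W)$ with $W$ symmetric. Hessians are symmetric operators on this space, with operator norm $\|\cdot\|_{op}$ and Frobenius norm $\|\cdot\|_F$. The *bottom-$k$ space* of an operator is the span of eigenvectors for its $k$ smallest eigenvalues, or the whole space if $k$ exceeds the dimension. Let $\mathcal W_a=\{\theta:\Sigma\succeq aI\}$ and $\mathcal W=\mathcal W_1$.

**Inherited structure.** We use two results of Domke (2020). Let $u\sim\mathcal N(0,I)$. If $\varphi$ is $1$-smooth, then so is $(m,C)\mapsto\mathbb E\varphi(m+Cu)$ on $\mathbb R^d\times\mathbb R^{d\times d}$. The same holds for $\mu$-strong convexity.

**Derivatives of the energy.** For $\varphi$ of polynomial growth, let $l_\varphi(\theta)=\mathbb E_{q_\theta}\varphi$ and $T_j^\varphi=\nabla_m^j l_\varphi$. We drop $\varphi$ when it is $f$, and note that $\|T_2\|_{op}\le1$. The heat equation gives

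$$\nabla l_\varphi=(T_1^\varphi,\tfrac12T_2^\varphi),\qquad \nabla^2l_\varphi[b,b]=T_2^\varphi[v,v]+T_3^\varphi[v,W]+\tfrac14T_4^\varphi[W,W].\tag{2}$$

A wide Gaussian is a mixture of narrow ones. So for $\theta\in\mathcal W_a$,

$$\nabla^jl_\varphi(\theta)=\mathbb E_{y\sim\mathcal N(m,\Sigma-aI)}\nabla^jl_\varphi(y,aI).\tag{3}$$

**Derivatives of the entropy.** For symmetric matrices $X,Y$, define the symmetric operator

$$X\boxtimes Y:(v,W)\mapsto\big(0,\tfrac14(XWY+YWX)\big).$$

It is bilinear and symmetric in $X,Y$. Also $\|X\boxtimes Y\|\le\frac12\|X\|\|Y\|$ when all three norms are operator norms, or all three are Frobenius norms. We have $\nabla h=(0,-\frac12P)$ and $\nabla^2h=P\boxtimes P$.

**Bessel's inequality.** Let $C=\Sigma^{1/2}$ and let $\mathrm{He}_j$ be the $j$-th Hermite tensor. Integration by parts gives $T_j^\varphi[C\cdot,\dots,C\cdot]=\mathbb E[\varphi(m+Cu)\mathrm{He}_j(u)]$. Bessel's inequality for Hermite polynomials then reads

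$$\sum_{j\ge1}\frac1{j!}\big\|T_j^\varphi[C\cdot,\dots,C\cdot]\big\|_F^2\le\mathrm{Var}_{q_\theta}\varphi.\tag{4}$$

Suppose $\varphi$ has standard deviation at most $s$ under every $\mathcal N(y,I/4)$. By (2) and (4), at $(y,I/4)$ we have $\|\nabla^2l_\varphi\|_F^2\le\|T_2^\varphi\|_F^2+\frac12\|T_3^\varphi\|_F^2+\frac1{16}\|T_4^\varphi\|_F^2\le384s^2$. By (3),

$$\|\nabla^2l_\varphi\|_F\le20s\quad\text{on }\mathcal W_{1/4}.\tag{5}$$

**Projection.** The Euclidean projection $\Pi$ onto the convex set $\mathcal W$ raises each eigenvalue $s_i<1$ of $\Sigma$ to $1$. This increases $l$ by at most $\frac12\sum_{s_i<1}(1-s_i)$ and changes $h$ by $\frac12\sum_{s_i<1}\log s_i$. Hence $F(\Pi\theta)\le F(\theta)$, a form of Domke's bound on the optimal covariance. Sublevel sets of $\mathrm{KL}(\cdot\Vert p)$ are tight, so those of $F$ are bounded. Thus $F$ has a global minimizer $\theta^*\in\mathcal W$, and $\nabla F(\theta^*)=0$.

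**Cost.** Algorithms are given the constants in their assumptions, a start $\theta_{\rm init}\in\mathcal W$, and a number $\Delta\ge2$ that bounds both $\mathrm{KL}(q_{\theta_{\rm init}}\Vert p)$ and $\|\Sigma_{\rm init}\|_{op}$. *Cost* is the expected number of oracle calls, scalar random draws and real arithmetic operations, with eigendecompositions counted as polynomial. *With high probability* means with probability at least $1-\beta$ for any fixed $\beta>0$. Implied constants depend only on $\beta$.

**Estimates.** Smoothness in $m$ gives $\|T_1(\theta_{\rm init})\|\le\sqrt{2\Delta}$, so $\|\nabla f(m_{\rm init})\|\le\sqrt{2\Delta}+\sqrt{d\Delta}$. Each of $l-f(m),T_1,\dots,T_4$ is the expectation of $f(m+Cu)-f(m)$ times a polynomial in $u$, and

$$|f(m+Cu)-f(m)|\le\|\nabla f(m)\|\|Cu\|+\tfrac12\|Cu\|^2.$$

By Chebyshev's inequality, Monte Carlo estimates $F$, $\nabla F$ and $\nabla^2F$ at any $\theta\in\mathcal W_{1/2}$ at a cost polynomial in $d$, $\Delta$, $\|\theta-\theta_{\rm init}\|$, the inverse accuracy and the inverse failure probability.

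Each algorithm below makes a bounded number of estimates, so we can make all of them accurate with high probability. The proofs assume that they are. Formally, we analyze the run in which any inaccurate estimate is replaced by the exact value.

### 2.1 Convergence Guarantees and Convexity

For log-concave targets, global rates are known for proximal and projected stochastic gradient descent (Domke et al., 2023; Kim et al., 2023, 2026), Bures–Wasserstein methods (Lambert et al., 2022; Diao et al., 2023), accelerated methods (Park et al., 2026) and natural gradients (Lai and Chen, 2026). Most of these assume strong log-concavity. In that setting, Park et al. also prove a lower bound of $\kappa^{1-o(1)}$ queries.

Without convexity, Diao et al. (2023), Kim et al. (2023) and Sun et al. (2025) prove convergence to stationarity under various conditions. Xu and Campbell (2022) reach the optimum in a large-data limit. Borghi and Carrillo (2026) propose a particle method aimed at global optima. We know of no earlier method that provably escapes strict local minima of (1) at a cost polynomial in $d$.

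Sampling is better understood. Langevin algorithms are polynomial in $d$ under a log-Sobolev inequality (Vempala and Wibisono, 2019). They are also polynomial for potentials that are strongly convex outside a ball (Cheng et al., 2018), where minimization is exponentially hard (Ma et al., 2019). Theorem 7 is a counterpart of these results for VI.

Several ingredients below are borrowed. Following gradients and negative curvature to a second-order critical point is standard (cf. Nesterov and Polyak, 2006), and Jin et al. (2018) find such points for Gaussian smoothings. Regier et al. (2017) use sampled Hessians in VI. Replacing an unknown average by a few terms and searching over them is Maurey's empirical method, used algorithmically by Barman (2015) and Brandão and Harrow (2015). Random spectral trials that succeed with inverse-polynomial probability appear in tensor decomposition (Ma et al., 2016).

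## 3 Escaping Local Optima

### 3.1 Main Result

Call $\theta$ **$(R,\varepsilon)$-optimal** if $F(\theta)\le F(\theta')+\varepsilon$ for every Gaussian $\theta'$ with $\|\theta'-\theta\|\le R$. The radius can be large. Two unit-covariance Gaussians at distance $R$ have overlap $e^{-\Theta(R^2)}$.

**Theorem 1.** *Let $f$ be smooth, $R\ge1$ and $\varepsilon\in(0,1]$. There is a black-box algorithm that, with high probability, returns an $(R,\varepsilon)$-optimal $\theta\in\mathcal W$ with $F(\theta)\le F(\theta_{\rm init})$. Its cost is*
$$\Delta^{O(1)}(2d)^{\mathrm{poly}(R/\varepsilon)}.$$

The proof rests on four lemmas, whose proofs are in Section 7. The first says that the Hessian of the energy changes slowly in *Frobenius* norm, with no factor of $d$.

**Lemma 2.** *On $\mathcal W_{1/2}$, we have $\|\nabla^2l\|_{op}\le1$ and $\|\nabla^2l(\theta)-\nabla^2l(\theta')\|_F\le20\|\theta-\theta'\|$. On the same set, $\|\nabla^2F\|_{op}\le3$ and $\nabla^2F$ is $28$-Lipschitz in operator norm.*

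The key step applies Bessel's inequality to a directional derivative of $l$.

Next, call $\theta$ **$\eta$-critical** if $\|\nabla F(\theta)\|\le\eta$ and $\nabla^2F(\theta)\succeq-\eta I$. Estimate the gradient and Hessian at $\theta$ to accuracy $\eta/4$. Let $b_1$ be the unit vector along the estimated gradient, and let $b_2$ be a unit bottom eigenvector of the estimated Hessian. With $t=\eta/40$, the **local candidates** are $\Pi(\theta-tb_1)$ and $\Pi(\theta\pm tb_2)$.

**Lemma 3.** *Let $\eta\le1$. If $\theta\in\mathcal W$ is not $\eta$-critical, some local candidate lowers $F$ by at least $\tau=\eta^3/12800$.*

The third lemma compares two points that may be far apart. Write $\theta_t=\theta_0+t(\theta_1-\theta_0)$.

**Lemma 4.** *Let $\theta_0,\theta_1\in\mathcal W$ with $\|\theta_1-\theta_0\|\le R$, where $R\ge1$. Define*
$$A=\int_0^1\nabla^2l(\theta_t)\,dt+P_0\boxtimes P_1.$$
*Then $A(\theta_1-\theta_0)=\nabla F(\theta_1)-\nabla F(\theta_0)$, and*
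$$\big\|A-\tfrac12\nabla^2F(\theta_0)-\tfrac12\nabla^2F(\theta_1)\big\|_F\le11R^2.$$

To see the use of this, suppose $\theta_0$ and $\theta_1$ are local minima with Hessians bounded away from zero. The first statement puts $\theta_1-\theta_0$ in the kernel of $A$. The second bounds the number of small eigenvalues of $A$, independently of $d$. Knowing $A$ would therefore reduce the search for $\theta_1$ to a space of constant dimension.

Of course, $A$ depends on the unknown $\theta_1$. But by (3), its energy part is an average of bounded operators, so $O(\log d)$ samples from the right distribution determine it. Samples drawn around $\theta_0$ imitate these with probability $e^{-O(\log d)}$, which is inverse-polynomial. The matrix $P_1$ can be guessed in the same way, using the stationarity condition at $\theta_1$.

Given $R\ge1$, $\gamma,r\in(0,1]$ and an integer $k_0\ge1$, set

$$\eta=\frac{\gamma^2r}{128R^2},\qquad n=\left\lceil\frac{64\log(4d)}{\eta^2}\right\rceil,\qquad k=k_0+\left\lceil\left(\frac{88R^2}{\gamma}\right)^2\right\rceil.\tag{6}$$

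A **jump** from $\theta_0\in\mathcal W$ with multiplier $\hat\nu\ge0$ is the following procedure.

1. Draw $y_1,\dots,y_{2n}$ independently from $\mathcal N(m_0,\Sigma_0-I/2)$.
2. To accuracy $\eta$ in operator norm, form symmetric estimates
$$\hat H\approx\frac1n\sum_{i\le n}\nabla^2l(y_i,I/2),\qquad\hat G\approx\frac1n\sum_{i>n}T_2(y_i,I/2).$$
3. If $\hat\nu=0$, set $\hat P=\hat G$. Otherwise let $\hat P\succ0$ solve $\hat P-2\hat\nu\hat P^{-1}=\hat G-2\hat\nu\Sigma_0$. This is done eigenvalue by eigenvalue, since $s\mapsto s-2\hat\nu/s$ maps $(0,\infty)$ bijectively to $\mathbb R$.
4. Let $E$ be the bottom-$k$ space of $\hat A=\hat H+P_0\boxtimes\hat P$.
5. Return $\Pi(\theta_0+\xi)$, where $\xi$ is uniform in the ball of radius $2R$ in $E$.

**Lemma 5.** *Let $\theta_0\in\mathcal W$ be $\eta$-critical, and let $\theta_1\in\mathcal W$ be within distance $R$ of it. Suppose that for some $\nu$:*

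- *$\nabla F(\theta_1)+\nu(\theta_1-\theta_0)=0$;*
- *$\nabla^2F(\theta_1)+2\nu I$ has at most $k_0$ eigenvalues below $\gamma$;*
- *either $\nu=\hat\nu=0$, or $\gamma\le\nu\le\hat\nu\le\nu+\eta$.*

*Then the jump lands within distance $r$ of $\theta_1$ with probability at least*
$$\pi_0=\tfrac14e^{-4nR^2}\left(\frac r{4R}\right)^k.$$

*Proof of Theorem 1.* Use (6) with $\gamma=\varepsilon/R^2$, $r=\varepsilon/(24R)$ and $k_0=1$. Let $\tau$ be as in Lemma 3, and let $\pi_1=\eta\pi_0/5$.

The algorithm proceeds in rounds. In each round it forms the three local candidates and one jump, with $\hat\nu$ uniform on $[0,5]$. It estimates $F$ to accuracy $\tau/8$ at these points and at the current point. It moves to the best candidate if the estimated decrease is at least $\tau/2$.

Every move then lowers $F$ by at least $\tau/4$, and a move is made whenever some candidate lowers $F$ by $\tau$. There are at most $4\Delta/\tau$ moves, and we abort if this is exceeded. The algorithm stops after $N$ consecutive rounds without a move.

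We claim that if the current point $\theta_0$ is not $(R,\varepsilon)$-optimal, a round moves with probability at least $\pi_1$. By Lemma 3, we may assume that $\theta_0$ is $\eta$-critical.

Let $\theta_1$ minimize $F(\theta)+\frac\gamma2\|\theta-\theta_0\|^2$ over all Gaussians with $\|\theta-\theta_0\|\le R$. A minimizer exists in $\mathcal W$, because $\Pi$ increases neither term. Some point of the ball improves on $\theta_0$ by more than $\varepsilon$, and the penalty is at most $\varepsilon/2$. So

$$F(\theta_1)\le F(\theta_0)-\varepsilon/2.$$

The first- and second-order optimality conditions give a number $\nu\ge\gamma$ such that $\nabla F(\theta_1)+\nu(\theta_1-\theta_0)=0$, and $\nabla^2F(\theta_1)+\nu I$ is positive semidefinite on the orthogonal complement of $\theta_1-\theta_0$. Hence $\nabla^2F(\theta_1)+2\nu I$ has at most one eigenvalue below $\gamma$.

By Lemma 2, $\|\nabla F(\theta_1)\|\le\eta+3R\le4R$. So $\nu\le4$ if $\theta_1$ is on the boundary of the ball, and $\nu=\gamma\le1$ otherwise. In both cases $\hat\nu\in[\nu,\nu+\eta]$ with probability $\eta/5$.

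By Lemma 5, with probability at least $\pi_1$ the jump returns a point $\theta\in\mathcal W$ within $r$ of $\theta_1$. Then

$$F(\theta)\le F(\theta_1)+4Rr+\tfrac32r^2\le F(\theta_0)-\varepsilon/4\le F(\theta_0)-\tau,$$

which proves the claim.

The chance of stopping at a point that is not $(R,\varepsilon)$-optimal is thus at most $(1+4\Delta/\tau)e^{-\pi_1N}$. So $N=O(\pi_1^{-1}\log(\Delta/\tau))$ suffices. From (6), $\pi_1^{-1}=(2d)^{O(R^{16}/\varepsilon^6)}$. Each move has length at most $2R$, so all iterates stay within $O(R\Delta/\tau)$ of the start. The cost of estimates from Section 2 now gives the result. ∎

### 3.2 Solution Guarantees

An $(R,\varepsilon)$-optimal point is globally $\varepsilon$-optimal once $\theta^*$ is within distance $R$ of it. Isoperimetry gives this whenever the Gaussian family contains a reasonable approximation. Say that $p$ is $\alpha$-*log-Sobolev* if $\mathrm{KL}(q\Vert p)\le\frac1{2\alpha}\mathbb E_q\|\nabla\log(q/p)\|^2$ for all densities $q$.

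**Corollary 6.** *Let $f\in C^2$ be $M$-smooth and let $p$ be $\alpha$-log-Sobolev, with $\kappa=M/\alpha\ge1$. Suppose some Gaussian $q$ has $\mathrm{KL}(q\Vert p)\le B$, where $B\ge1$. For $\varepsilon\in(0,1]$, one can find with high probability a $\theta$ with $F(\theta)\le F(\theta^*)+\varepsilon$, at cost $\Delta^{O(1)}(2d)^{\mathrm{poly}(\kappa B/\varepsilon)}$.*

The proof (Section 8) uses Langevin samples to find a start whose sublevel set has dimension-free diameter, and then applies Theorem 1.

## 4 Global Result for Nearly Convex Functions

We now drop the assumption that some Gaussian fits well, and make the cost polynomial in $1/\varepsilon$. For $\kappa,B\ge1$, call an $M$-smooth $f$ **$(\kappa,B)$-nearly convex** if $f=f_0+g_1+g_2$ where, with $\mu=M/\kappa$,

$$f_0\text{ is }\mu\text{-strongly convex},\qquad\sup g_1-\inf g_1\le B,\qquad g_2\text{ is }\sqrt{\mu B}\text{-Lipschitz}.$$

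This covers the usual perturbative classes from the sampling literature:

- A smooth density within a constant factor of a strongly log-concave one.
- Any mixture of unit-covariance Gaussians with means of norm at most $a$. Here $f(z)-\frac12\|z\|^2$ is $a$-Lipschitz.
- A smooth $f$ with $\nabla^2f\succeq\mu I$ outside a ball. Here $-g_2$ is the convex radial function with Hessian $(M+\mu)I$ inside the ball and linear growth outside.

**Theorem 7.** *Let $f$ be $(\kappa,B)$-nearly convex and $\varepsilon\in(0,1]$. There is a black-box algorithm that, with high probability, returns $\theta$ with $F(\theta)\le F(\theta^*)+\varepsilon$. It has no access to $f_0$, $g_1$ or $g_2$, and its cost is*
$$\Delta^{O(1)}(2d/\varepsilon)^{\mathrm{poly}(\kappa B)}.$$

Write $K=\kappa B$. Three more lemmas are needed, and they are proved in Section 9. The first puts all approximate stationary points near the optimum.

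**Lemma 8.** *We have $\|\Sigma^*\|_{op}\le9K^2$. If $\theta\in\mathcal W$ and $\|\nabla F(\theta)\|\le\mu/4$, then $\|\theta-\theta^*\|\le200K^2$.*

The second says that $F$ has few flat directions at the optimum.

**Lemma 9.** *Let $\gamma=1/(144K^3)$. Then $\nabla^2F(\theta^*)$ has at most $k_0=\lceil(12K^2)^4+(20K/\gamma)^2\rceil$ eigenvalues below $\gamma$.*

This takes some care, because one non-convex direction in $z$ touches $d$ entries of the covariance. The proof uses a triangular factor in which the non-convex directions come first.

The last lemma refines a good guess. It takes a Newton step in the curved directions and a random step in the flat ones. The idea resembles the covering arguments that bound the dimension of attractors (Temam, 1997).

**Lemma 10.** *Let $\gamma,k_0$ be as in Lemma 9, and let $r\le\gamma/300$. There is a randomized step from $\mathcal W$ to $\mathcal W$, of length at most $4r$ and using one gradient and one Hessian estimate, with the following property. If it starts within $r$ of $\theta^*$, it ends within $r/2$ of $\theta^*$ with probability at least $8^{-k_0}$.*

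*Proof of Theorem 7.* Use (6) with $\gamma,k_0$ from Lemma 9, $R=200K^2$ and $r=\gamma/300$. First run the rounds from the proof of Theorem 1 with local candidates only, until a round makes no move. By Lemma 3, this gives an $\eta$-critical $\theta_0\in\mathcal W$. Since $\eta\le\mu/4$, Lemma 8 shows $\|\theta_0-\theta^*\|\le R$.

A *trial* consists of one jump from $\theta_0$ with $\hat\nu=0$, followed by $J=\lceil\log_2(1/\varepsilon)\rceil$ steps of Lemma 10 with radii $r,r/2,r/4,\dots$. By Lemma 9, the hypotheses of Lemma 5 hold with $\theta_1=\theta^*$ and $\nu=0$. So a trial ends within $\varepsilon r$ of $\theta^*$ with probability at least

$$\pi_08^{-k_0J}\ge(2d)^{-O(K^{30})}(\varepsilon/2)^{O(K^8)}.$$

At such a point, $F-F(\theta^*)\le\frac32\varepsilon^2r^2\le\varepsilon/2$.

Run $O(\pi_0^{-1}8^{k_0J})$ independent trials, estimate $F$ at each endpoint to accuracy $\varepsilon/4$, and return the best. Every iterate of a trial is within $2R+8r$ of $\theta_0$, so the cost is as stated. ∎

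## 5 Unimprovability

For convex $f$, the cost of VI is polynomial in $\kappa$. One might hope that a bounded perturbation multiplies it by only $e^{O(B)}$, as it does for sampling. This is false.

**Theorem 11.** *For all sufficiently large $\kappa$ and all $B\ge1$, there is a family of $(\kappa,B)$-nearly convex targets with $g_2=0$, in dimension $d=O(\kappa^3B)$, with the following property. Any randomized algorithm that reaches $F(\theta)\le F(\theta^*)+B/4$ with probability $1/2$ on each of them makes $e^{\Omega(\kappa B)}$ queries on one of them. This holds even if a query returns all derivatives of $f$.*

By the Bakry–Émery and Holley–Stroock theorems (Bakry et al., 2014), these targets are $\mu e^{-B}$-log-Sobolev. So for constant $B$ they can be sampled in polynomial time, while finding their best Gaussian takes $e^{\Omega(d^{1/3})}$ queries. The construction (Section 10) ties each of $\Theta(\kappa B)$ variables to the norm of a block of others. This forces the best Gaussian to be very narrow in those variables, although it remains cheap to move.

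The dependence on $d$ in Theorems 1 and 7 has no analogue for MAP estimation. The following is the standard hidden-well argument, as in Ma et al. (2019).

**Proposition 12.** *There are nearly convex targets on $\mathbb R^d$, with $M$, $\kappa$ and $B$ absolute constants, on which finding a $z$ with $f(z)\le\min_{\|z'-z\|\le3}f(z')+1$ with probability $1/2$ takes $e^{\Omega(d)}$ queries.*

## 6 Discussion

Domke (2020) concluded that the structure which makes $f$ easy to optimize carries over to the ELBO. The results here show that the ELBO can be globally tractable even when $f$ is not. Smoothness is enough to escape any local optimum that has a better Gaussian at bounded distance, and standard perturbative assumptions make the answer global.

Several questions remain. Our exponents, $O(R^{16}/\varepsilon^6)$ and $O((\kappa B)^{30})$, are far from the lower bound. Theorem 11 also leaves room for a cost of the form $e^{\mathrm{poly}(\kappa B)}\,\mathrm{poly}(d/\varepsilon)$ with a fixed degree, which we have not achieved. The proofs use Gaussianity through (2)–(4), and do not cover other location-scale families. Finally, the guarantees concern algorithms that jump. They do not say that ordinary stochastic gradient descent finds global optima.

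## 7 Proofs for Escaping Local Optima

**Proof of Lemma 2.** Fix $b=(v,W)$ and set $V=W/(2\sqrt a)$. Along the path $m=y+tv$, $C=\sqrt aI+tV$, the covariance is $aI+tW+t^2V^2$. The second derivative of the energy at $t=0$ is therefore

$$\nabla^2l(y,aI)[b,b]+\operatorname{tr}(T_2V^2).$$

By Domke's smoothness theorem, this is at most $\|v\|^2+\|V\|_F^2$ in absolute value. Since $\|T_2\|_{op}\le1$,

$$\big|\nabla^2l(y,aI)[b,b]\big|\le\|v\|^2+\frac1{2a}\|W\|_F^2.$$

By (3), $\|\nabla^2l\|_{op}$ is at most $1$ on $\mathcal W_{1/2}$ and at most $2$ on $\mathcal W_{1/4}$.

Now let $\|b\|=1$ and $\varphi(y)=\langle\nabla l(y,I/4),b\rangle$. This function is $2$-Lipschitz. By the Gaussian Poincaré inequality, its variance under any $\mathcal N(y,I/4)$ is at most $1$. By (3), on $\mathcal W_{1/2}$,

$$\langle\nabla l(m,\Sigma),b\rangle=l_\varphi(m,\Sigma-I/4).$$

The Hessian of the left side is the derivative of $\nabla^2l$ in direction $b$. By (5), its Frobenius norm is at most $20$. Integrating along a segment gives the Lipschitz bound.

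Finally, $\|P\|_{op}\le2$ on $\mathcal W_{1/2}$, so $\|\nabla^2h\|_{op}\le2$. Also $\|P-P'\|_{op}\le4\|\theta-\theta'\|$. Hence $\nabla^2h(\theta)-\nabla^2h(\theta')=(P-P')\boxtimes(P+P')$ has operator norm at most $8\|\theta-\theta'\|$. ∎

**Proof of Lemma 3.** Steps of length $t$ stay in $\mathcal W_{1/2}$, where Lemma 2 applies, and $\Pi$ does not increase $F$.

If $\|\nabla F\|>\eta$, then $\langle\nabla F,b_1\rangle\ge\eta/2$. The gradient step gains at least $t\eta/2-3t^2/2\ge\tau$.

If $\nabla^2F$ has an eigenvalue below $-\eta$, then $\nabla^2F[b_2,b_2]\le-\eta/2$. For one choice of sign, the first-order term is non-positive. That step gains at least $\eta t^2/4-28t^3/6\ge\eta t^2/8=\tau$. ∎

**Proof of Lemma 4.** We have $P_0-P_1=P_0(\Sigma_1-\Sigma_0)P_1=P_1(\Sigma_1-\Sigma_0)P_0$. So $\nabla h(\theta_1)-\nabla h(\theta_0)=(P_0\boxtimes P_1)(\theta_1-\theta_0)$. With the fundamental theorem of calculus for $\nabla l$, this gives the first claim.

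By Lemma 2, each $\nabla^2l(\theta_t)$ is within $10R$ of $\frac12\nabla^2l(\theta_0)+\frac12\nabla^2l(\theta_1)$ in Frobenius norm. By bilinearity,

$$P_0\boxtimes P_1=\tfrac12\nabla^2h(\theta_0)+\tfrac12\nabla^2h(\theta_1)-\tfrac12(P_1-P_0)\boxtimes(P_1-P_0).$$

Since $\|P_1-P_0\|_F\le R$, the last term has Frobenius norm at most $R^2/4$. Finally, $10R+R^2/4\le11R^2$. ∎

**Proof of Lemma 5.** Let $e=\theta_1-\theta_0$, and let $A$ be as in Lemma 4.

*Step 1: the samples are good with inverse-polynomial probability.* Let $\mathcal G$ be the event that the two exact averages in step 2 of the jump are within $\eta$, in operator norm, of $\int_0^1\nabla^2l(\theta_t)dt$ and $T_2(\theta_1)$ respectively.

Let $\mathbb P$ be the true law of the samples. Let $\mathbb Q$ be the law under which they are independent, the first $n$ have the mixture distribution $\int_0^1\mathcal N(m_t,\Sigma_t-I/2)\,dt$, and the rest have distribution $\mathcal N(m_1,\Sigma_1-I/2)$. By (3), both averages have the desired means under $\mathbb Q$. Their terms have operator norm at most $1$.

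We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). For $n$ independent centered symmetric $D\times D$ matrices of norm at most $2$, it says that the average has norm at least $\eta$ with probability at most $2De^{-n\eta^2/32}$. Here $D\le2d^2$, so (6) gives $\mathbb Q(\mathcal G)\ge1/2$.

For $S,S_0\succeq I/2$, the divergence $\mathrm{KL}(\mathcal N(m,S)\Vert\mathcal N(m_0,S_0))$ is $\frac12(m-m_0)^\top S_0^{-1}(m-m_0)$ plus the Bregman divergence of $h$ between $S$ and $S_0$. It is therefore at most $\|m-m_0\|^2+\|S-S_0\|_F^2$. By convexity and independence, $\mathrm{KL}(\mathbb Q\Vert\mathbb P)\le2nR^2$. Data processing gives

$$\mathrm{KL}(\mathbb Q\Vert\mathbb P)\ge\mathbb Q(\mathcal G)\log\frac1{\mathbb P(\mathcal G)}-\log2.$$

Hence $\mathbb P(\mathcal G)\ge\frac14e^{-4nR^2}$. Assume from now on that $\mathcal G$ holds.

*Step 2: $\hat A$ is close to $A$.* The covariance part of the stationarity condition reads

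$$P_1-2\nu(\Sigma_1-\Sigma_0)=T_2(\theta_1).$$

Let $X=\hat P-P_1$. If $\nu=\hat\nu=0$, then $\|X\|_{op}\le2\eta$. Otherwise, subtract this equation from the one defining $\hat P$, and use $\hat P^{-1}-\Sigma_1=-\hat P^{-1}X\Sigma_1$. This gives

$$X+2\hat\nu\hat P^{-1}X\Sigma_1=Y,\qquad Y=\hat G-T_2(\theta_1)+2(\hat\nu-\nu)(\Sigma_1-\Sigma_0).$$

Here $\|Y\|_{op}\le4\eta R\le\gamma$. Multiplying by $\hat P$ gives the Sylvester equation $\hat PX+2\hat\nu X\Sigma_1=\hat PY$, whose unique solution is

$$X=\int_0^\infty\exp(-s\hat P)\,\hat PY\exp(-2s\hat\nu\Sigma_1)\,ds.$$

Since $\hat P\succ0$, $\Sigma_1\succeq I$ and $\hat\nu\ge\gamma$, we get $\|X\|_{op}\le(1+\|X\|_{op})\|Y\|_{op}/(2\gamma)$. Thus $\|X\|_{op}\le\|Y\|_{op}/\gamma$. In both cases $\|X\|_{op}\le4\eta R/\gamma$, and

$$\|\hat A-A\|_{op}\le2\eta+\frac{2\eta R}\gamma\le\frac{4\eta R}\gamma=\frac{\gamma r}{32R}.\tag{7}$$

*Step 3: $e$ is close to $E$.* By Lemma 4,

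$$A+\nu I=\tfrac12\nabla^2F(\theta_0)+\tfrac12\big(\nabla^2F(\theta_1)+2\nu I\big)+Z,\qquad\|Z\|_F\le11R^2.$$

As a quadratic form, the sum of the first two terms is at least $(\gamma-\eta)/2\ge3\gamma/8$ on a subspace of codimension at most $k_0$. At most $(88R^2/\gamma)^2$ eigenvalues of $Z$ exceed $\gamma/8$ in absolute value. So $A+\nu I$ is at least $\gamma/4$ on a subspace of codimension at most $k$. By (7) and the min-max principle, $\hat A+\nu I$ is at least $\gamma/8$ on its invariant subspace $E^\perp$.

Lemma 4 also gives $(A+\nu I)e=-\nabla F(\theta_0)$. Hence

$$\|(\hat A+\nu I)e\|\le\eta+\frac{\gamma r}{32}\le\frac{\gamma r}{16}.$$

So the component of $e$ in $E^\perp$ has norm at most $r/2$.

*Step 4: the final draw.* The component $e_E$ of $e$ in $E$ has norm at most $R$. So $\|\xi-e_E\|\le r/2$ with probability at least $(r/4R)^k$. In that case $\theta_0+\xi$ is within $r$ of $\theta_1$. The same holds after applying $\Pi$, which is non-expansive and fixes $\theta_1$. ∎

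## 8 Proof for Solution Guarantees

**Proof of Corollary 6.** After scaling, $\alpha=1/\kappa$. The log-Sobolev inequality implies the Poincaré inequality $\mathrm{Var}_p\varphi\le\kappa\,\mathbb E_p\|\nabla\varphi\|^2$. It also implies the transport inequality $W_2^2(q,p)\le2\kappa\,\mathrm{KL}(q\Vert p)$ (Otto and Villani, 2000). Let $\theta_p$ be the mean and covariance of $p$, so that $\|\Sigma_p\|_{op}\le\kappa$.

Suppose $\mathrm{KL}(q_\theta\Vert p)\le c$ with $c\ge1$. Couple $Y\sim p$ and $Y+Z\sim q_\theta$ so that $\mathbb E\|Z\|^2\le2\kappa c$. Then

$$\Sigma-\Sigma_p=\mathrm{Cov}(Z,Y)+\mathrm{Cov}(Y,Z)+\mathrm{Cov}(Z).$$

Cauchy–Schwarz, applied to each row, gives $\|\mathrm{Cov}(Z,Y)\|_F^2\le\kappa\,\mathbb E\|Z\|^2$. Therefore

$$\|\theta-\theta_p\|\le\sqrt{2\kappa c}+2\kappa\sqrt{2c}+2\kappa c\le7\kappa c.\tag{8}$$

Next we estimate $\theta_p$. By Vempala and Wibisono (2019, Theorem 1), $j$ steps of the unadjusted Langevin algorithm from $q_{\theta_{\rm init}}$, with step size $s\le\alpha/4$, give a law whose KL-divergence to $p$ is at most $e^{-\alpha sj}\Delta+8sd/\alpha$.

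The Poincaré inequality bounds the centered fourth moments of $p$ by $\mathrm{poly}(d,\kappa)$. So $\mathrm{poly}(d,\kappa)$ exact samples would estimate $\theta_p$ to within $1$ with high probability. By Pinsker's inequality, independent Langevin runs of polynomial length do the same. Let $\theta_0$ be the projection of this estimate onto $\mathcal W$.

By (8), $\|\theta_0-\theta^*\|\le8\kappa B$. By Lemma 2, $\mathrm{KL}(q_{\theta_0}\Vert p)\le c_0:=97\kappa^2B^2$. Also $\|\Sigma_0\|_{op}\le\kappa+1\le c_0$. Apply Theorem 1 from $\theta_0$ with $R=14\kappa c_0$. The output has KL-divergence at most $c_0$, so by (8) it is within $R$ of $\theta^*$. It is therefore globally $\varepsilon$-optimal. ∎

## 9 Proofs with Near Convexity

Here $M=1$, $\mu=1/\kappa$ and $g=g_1+g_2$. As a function of $(m,C)$, with $\Sigma=CC^\top$, the gradient of $l_g$ is $(T_1^g,T_2^gC)$. Its norm does not depend on the choice of factor $C$. We claim that

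$$\|(T_1^g,T_2^gC)\|\le2B\quad\text{and}\quad\|\nabla^2l_g\|_F\le20B\qquad\text{on }\mathcal W.\tag{9}$$

The variance of $g_1$ is at most $B^2/4$. So (4) and $\Sigma\succeq I$ bound its contribution to the first norm by $B$. The function $g_2$ is $B$-Lipschitz, and $\mathbb E\|v+Vu\|^2=\|v\|^2+\|V\|_F^2$, so $l_{g_2}$ is $B$-Lipschitz in $(m,C)$. This proves the first bound. The second follows from (5), because $g$ has standard deviation at most $B/2+B/2$ under any $\mathcal N(y,I/4)$.

**Proof of Lemma 8.** Use the coordinates $w=(m,C)$ with $C=\Sigma^{1/2}$. Stationarity gives $P^*=T_2^{f_0}+T_2^g$ at $\theta^*$, and $T_2^{f_0}\succeq\mu I$. Let $c\ge1$ be the top eigenvalue of $C^*$. Multiply the identity by $C^*$ and evaluate on a corresponding unit eigenvector. By (9), $1/c\ge\mu c-2B$. Hence $c\le3K$.

The function $F_0=l_{f_0}+h$ is $\mu$-strongly convex in $w$ over positive definite $C$. By the chain rule, $\|\nabla_wF\|\le2\|C\|_{op}\|\nabla F(\theta)\|\le\frac\mu2\|C\|_{op}$. Using (9) at both $w$ and $w^*$,

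$$\mu\|w-w^*\|\le\|\nabla_wF_0(w)-\nabla_wF_0(w^*)\|\le\frac\mu2\big(3K+\|w-w^*\|\big)+4B.$$

So $\|w-w^*\|\le11K$ and $\|C\|_{op}\le14K$. Finally,

$$\|\theta-\theta^*\|\le(\|C\|_{op}+\|C^*\|_{op})\|w-w^*\|\le187K^2.\qquad∎$$

**Proof of Lemma 9.** Everything is evaluated at $\theta^*$. Choose the factor $C$ of $\Sigma^*$ so that $\Lambda=C^\top T_2^gC$ is diagonal, with $|\Lambda_{11}|\ge|\Lambda_{22}|\ge\cdots$. This is possible because $C$ can be multiplied on the right by any orthogonal matrix. By (9) and Lemma 8, $\|\Lambda\|_F\le6KB$. So the number $j$ of indices with $|\Lambda_{ii}|>\mu/2$ is at most $(12K^2)^2$.

Given $b=(v,W)$, there is a unique lower triangular $U$ with $W=C(U+U^\top)C^\top$. Let $V=CU$. Strong convexity of $l_{f_0}$ along $(m+tv,C+tV)$ gives

$$\nabla^2l_{f_0}[b,b]+\operatorname{tr}(V^\top T_2^{f_0}V)\ge\mu\big(\|v\|^2+\|V\|_F^2\big).$$

Since $T_2^{f_0}=P-T_2^g$, the trace equals $\|U\|_F^2-\operatorname{tr}(U^\top\Lambda U)$. Since $U$ is triangular,

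$$\nabla^2h[b,b]=\tfrac12\|U+U^\top\|_F^2=\|U\|_F^2+\sum_iU_{ii}^2\ge\|U\|_F^2.$$

Adding these,

$$(\nabla^2F-\nabla^2l_g)[b,b]\ge\mu\big(\|v\|^2+\|V\|_F^2\big)+\operatorname{tr}(U^\top\Lambda U).$$

Require the first $j$ rows of $U$ to vanish. Because $U$ is lower triangular, this imposes at most $j^2$ linear conditions on $b$. Under them, $\operatorname{tr}(U^\top\Lambda U)\ge-\frac\mu2\|U\|_F^2\ge-\frac\mu2\|V\|_F^2$.

Also, $W=VC^\top+CV^\top$ gives $\|b\|^2\le36K^2(\|v\|^2+\|V\|_F^2)$. So $\nabla^2F-\nabla^2l_g$ is at least $\mu/(72K^2)\ge2\gamma$ on a subspace of codimension at most $(12K^2)^4$.

By (9), at most $(20K/\gamma)^2$ eigenvalues of $\nabla^2l_g$ exceed $\gamma$ in absolute value. Thus $\nabla^2F$ is at least $\gamma$ on a subspace of codimension at most $k_0$. ∎

**Proof of Lemma 10.** Form estimates $\hat g$ of $\nabla F(\theta)$ and $\hat S$ of $\nabla^2F(\theta)$, with accuracies $\gamma r/32$ and $\gamma/32$. Let $E$ be the bottom-$k_0$ space of $\hat S$. Let $s\in E^\perp$ solve $\hat Ss=\hat g_{E^\perp}$, where subscripts denote orthogonal projections. If there is no unique solution, or if $\|s\|>2r$, set $s=0$. Return $\Pi(\theta-s+\xi)$, with $\xi$ uniform in the ball of radius $2r$ in $E$.

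Suppose $e=\theta-\theta^*$ has norm at most $r$. By Lemma 2, $\|\hat S-\nabla^2F(\theta^*)\|_{op}\le\gamma/32+28r\le\gamma/2$. So $\hat S$ is at least $\gamma/2$ on $E^\perp$, by Lemma 9. Since $\nabla F(\theta^*)=0$,

$$\|\hat g-\hat Se\|\le\gamma r/16+14r^2\le\gamma r/8.$$

Hence the solution satisfies $\|s-e_{E^\perp}\|\le r/4$, and it is not reset to zero. With probability at least $8^{-k_0}$, we also have $\|\xi+e_E\|\le r/4$. Then $\theta-s+\xi$ is within $r/2$ of $\theta^*$, and so is its projection. ∎

## 10 Proofs for Unimprovability

Both proofs hide a well. For any integer $k$ and $\rho>0$, greedy selection and Hoeffding's inequality give a set $\mathcal V\subset\{\pm\rho/\sqrt k\}^k$ of size at least $e^{k/8}$ whose points differ pairwise in at least $k/4$ coordinates. These points have norm $\rho$ and are at least $\rho$ apart.

Let $\chi_v:\mathbb R^k\to[0,1]$ be a $C^\infty$ radial bump that equals $1$ within $\rho/4$ of $v$ and vanishes beyond $\rho/3$. It can be taken $O(\rho^{-2})$-smooth, uniformly in $k$. The supports for different $v\in\mathcal V$ are disjoint.

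**Proof of Theorem 11.** *Step 1: one convex block.* Let $\lambda=\kappa/8$, $n=\lceil16\lambda^2\rceil$ and $\phi(s)=\log(1+e^s)$. For $y\in\mathbb R^n$, let $N(y)=\sqrt{1+\|y\|^2}$, and let $\bar N$ be its mean under $\mathcal N(0,I)$. For $x\in\mathbb R$, define

$$\psi(x,y)=\tfrac12x^2+c_1x+\tfrac{c_2}2\|y\|^2+\lambda\,\phi\big(N(y)-\bar N-x\big).$$

The last term is convex and $2\lambda$-smooth. We choose $\sigma,c_1,c_2$ so that $q=\mathcal N(0,\sigma^2)\otimes\mathcal N(0,I)$ is stationary, meaning that $\mathbb E_q\nabla\psi=0$ and $\mathbb E_q\nabla^2\psi$ is the precision of $q$. By rotational symmetry in $y$, these conditions reduce to

$$\sigma^2(1+\lambda\mathbb E\phi'')=1,\qquad c_1=\lambda\mathbb E\phi',\qquad c_2=1-\frac\lambda n\mathbb E\big[\phi''\|\nabla N\|^2+\phi'\operatorname{tr}\nabla^2N\big].$$

The first equation has a solution $\sigma\in(0,1)$ by the intermediate value theorem. The other two then define $c_1$ and $c_2$.

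The argument of $\phi$ has mean zero and variance at most $2$, so it lies in $[-2,2]$ with probability at least $1/2$. There $\phi''\ge1/10$. Hence

$$\sigma^2\le20/\lambda.$$

Also $\operatorname{tr}\nabla^2N\le n/N$ and $\mathbb E[1/N]\le(n-2)^{-1/2}$. So $0\le1-c_2\le\lambda/(4n)+\lambda/\sqrt{n-2}\le1/2$. Thus $\psi$ is $\frac12$-strongly convex and $(1+2\lambda)$-smooth.

*Step 2: moving $x$ is cheap.* For $|t|\le1$, let $a=1+t/\sqrt n\in[\frac34,\frac54]$. Let $G(t)$ be the objective for the target $\psi$ at the law of $(x+t,ay)$, where $(x,y)\sim q$. Stationarity gives $G'(0)=0$. With $N_t=N(ay)$,

$$G''(t)=1+c_2+a^{-2}+\lambda\,\mathbb E\big[\phi''(N_t'-1)^2+\phi'N_t''\big].$$

The derivative $N_t'=a\|y\|^2/(\sqrt nN_t)$ is within $2/\sqrt n$ of $\|y\|/\sqrt n$. Moreover, $\mathbb E(\|y\|/\sqrt n-1)^2\le\mathbb E(\|y\|^2/n-1)^2=2/n$. So $\mathbb E(N_t'-1)^2\le12/n$. Also $N_t''=\|y\|^2/(nN_t^3)\le2/n$. Therefore $G''\le4+5\lambda/n\le5$, and

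$$G(t)\le G(0)+\tfrac52t^2.\tag{10}$$

*Step 3: the family.* Let $k=\lfloor\lambda B/12800\rfloor$ and $\rho^2=B/10$. For large $\kappa$, we have $\rho/\sqrt k\le1$. In dimension $d=k(n+1)$, define

$$f_0=\sum_{i=1}^k\psi(x_i,y_i),\qquad f_v=f_0-B\chi_v(x_1,\dots,x_k),\qquad v\in\mathcal V.$$

Each $f_v$ is $(2\lambda+O(1))$-smooth. For large $\kappa$, it is thus $(\kappa,B)$-nearly convex with $M=\kappa/2$ and $\mu=1/2$.

Let $F_0$ and $F_v$ be the corresponding objectives. The product $q^{\otimes k}$ is stationary for $F_0$. It is a global minimizer, since $F_0$ is convex in $(m,\Sigma^{1/2})$.

Apply the move from Step 2 to block $i$ with $t=v_i$, and call the resulting Gaussian $q_v$. By (10), $F_0(q_v)\le\min F_0+B/4$. Under $q_v$, the vector $(x_1,\dots,x_k)$ has law $\mathcal N(v,\sigma^2I)$. By Markov's inequality, it is farther than $\rho/4$ from $v$ with probability at most $16k\sigma^2/\rho^2\le1/4$. So

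$$\min F_v\le\min F_0+B/4-3B/4=\min F_0-B/2.$$

Every Gaussian $q'$ satisfies $F_v(q')\ge\min F_0-B\,\mathbb E_{q'}\chi_v$. A successful output for $f_v$ must therefore have $\mathbb E_{q'}\chi_v\ge1/4$. Since the supports are disjoint, a given $q'$ is successful for at most four values of $v$.

*Step 4: counting.* Consider an algorithm with at most $Q$ queries. Fix its random seed and run it on $f_0$. Its queries meet the support of $\chi_v$ for at most $Q$ values of $v$. For every other $v$, the run on $f_v$ is identical. So for each seed it succeeds on at most $Q+4$ targets.

Averaging over $v$, its success probability on some target is at most $(Q+4)e^{-k/8}$. This forces $Q=e^{\Omega(\kappa B)}$. By Markov's inequality, the same bound holds for the expected number of queries. ∎

**Proof of Proposition 12.** Take $k=d$, $\rho=1$ and $f_v(z)=\frac12\|z\|^2-2\chi_v(z)$. Let $z$ lie outside the support of $\chi_v$.

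If $\|z\|\le2$, then $v$ is within distance $3$ of $z$, and $f_v(v)=-\frac32\le f_v(z)-\frac32$. If $\|z\|>2$, moving a distance $2$ towards the origin lowers $f_v$ by more than $2$. So every valid output lies in the support of $\chi_v$.

The counting in Step 4, with $\frac12\|z\|^2$ in place of $f_0$, bounds the success probability on some target by $(Q+1)e^{-d/8}$. ∎
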